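# Modified realisability for De Morgan's laws in constructive set theory and type theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A modified realisability interpretation with truth, in which witnesses are replaced by finite lists of candidates, is given for the constructive set theory CZF with De Morgan's laws, including the law for the universal quantifier. This theory is equiconsistent with ZF. Assuming an inaccessible cardinal, it is shown that its proofs yield uniform numerical bounds definable in Martin-Löf type theory, so that its provably recursive functions are just those of CZF. Assuming infinitely many inaccessibles, such bounds are also obtained for type theory with universes, W-types and weak excluded middle. Under the same assumption every propositional law, read by propositions-as-types, is either refuted by univalence or adds no provably recursive function to univalent type theory.

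## 1. Modified realisability with lists

Modified realisability turns a constructive proof into a total program, and discards whatever is asserted under a negation. Palmgren [15] carried out the interpretation inside Martin-Löf type theory, for an infinitary logic whose realisers have dependent types. His realisability retains truth, and its second version supplies every type of realisers with a default element. These features suit set theory, where even an equation $x=y$ is an infinitary proposition. We use them to study how much classical logic a proof may contain before the numbers it produces outgrow the programs of type theory.

Consider De Morgan's laws
$$\neg(\varphi\land\psi)\to\neg\varphi\lor\neg\psi,\qquad\qquad \neg\forall x\,\varphi\to\exists x\,\neg\varphi \tag{DM}$$
for arbitrary formulae, the quantifier being unbounded. The first is equivalent to the weak excluded middle $\neg\varphi\lor\neg\neg\varphi$. Adding DM to CZF raises its consistency strength from that of Kripke–Platek set theory to that of ZF. We show, assuming an inaccessible cardinal, that it nevertheless adds no provably recursive function (Corollary 2.5). From a proof that a natural number exists one can extract a bound, given by a term of type theory and independent of set parameters (Theorem 2.4). With infinitely many inaccessibles there is a similar result for type theory (Theorem 3.3). It leads to a classification of all propositional laws, read as types, over univalent type theory (Theorem 4.2).

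The closest earlier result is due to Kohlenbach [13]. He extracts bounds in Gödel's $T$ from arithmetic in finite types with choice and comprehension for negated formulae; see also [9]. Our treatment of $\lor$ and $\exists$ comes from Herbrand realisability [5]. Van den Berg's Herbrand topos [4] satisfies weak excluded middle, and its number-theoretic functions are those with a recursive bound, but it gives no subrecursive bounds. We combine these ideas with Aczel's interpretation of sets as trees [1] and with Rathjen's use of names that carry a classical value [18]. Default elements for all types occur in [16].

Two related results are of a different kind. The limited principle of omniscience does not increase the strength of CZF [20], whereas weak excluded middle implies impredicative principles [19, 12], so no proof-theoretic reduction to CZF is available here. An impredicative sort of proof-irrelevant propositions can be added to type theory without adding definable functions [17], but programs cannot branch on such propositions. Weak excluded middle allows this branching.

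Let $\mathrm{ML_1V}$ be extensional Martin-Löf type theory with $\Pi$, $\Sigma$, $+$, identity types, finite types, $N$, one universe $U$ of small types, and Aczel's type $\mathsf V$ of well-founded trees branching over small types. Each $\alpha:\mathsf V$ has the form $\sup(\bar\alpha,\tilde\alpha)$, with an index type $\bar\alpha:U$ and $\tilde\alpha:\bar\alpha\to\mathsf V$. We call these trees *shapes*, and write $o$ for the shape with empty index type. The unit type is $\mathsf{Un}$. The type of lists is $X^*=(\Sigma n:N)(\mathsf{Fin}(n)\to X)$, and $|l|$ is the length of $l$. Until Section 3, "term" means a term of $\mathrm{ML_1V}$.

We work in ZFC with an inaccessible cardinal $\kappa$, and let $M$ consist of the sets of rank less than $\kappa$. Terms are read in the *standard model*, where $U$ is $M$ and a function type contains all set-theoretic functions.

Formulae of set theory are built from $\bot$ and equations by $\land,\lor,\to$ and by bounded and unbounded quantifiers, all taken as primitive. The formula $x\in y$ stands for $(\exists w\in y)\,x=w$. Put
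$$\mathrm{Eq}(x,y)\;\equiv\;(\forall z\in x)(\exists w\in y)\,z=w\;\land\;(\forall w\in y)(\exists z\in x)\,z=w .$$
With each set variable $x$ we associate a variable $\alpha_x:\mathsf V$. The *crude type* $\mathsf{Cr}(\varphi)$ depends on the shapes of the free variables of $\varphi$. Square brackets indicate the shape substituted for that of the quantified variable.
$$
\begin{aligned}
\mathsf{Cr}(\bot)&=\mathsf{Un}\\
\mathsf{Cr}(\varphi\land\psi)=\mathsf{Cr}(\varphi\lor\psi)&=\mathsf{Cr}(\varphi)\times\mathsf{Cr}(\psi)\\
\mathsf{Cr}(\varphi\to\psi)&=\mathsf{Cr}(\varphi)\to\mathsf{Cr}(\psi)\\
\mathsf{Cr}((\forall z\in x)\varphi)&=(\Pi a:\bar\alpha_x)\,\mathsf{Cr}(\varphi)[\tilde\alpha_x a]\\
\mathsf{Cr}((\exists z\in x)\varphi)&=\big((\Sigma a:\bar\alpha_x)\,\mathsf{Cr}(\varphi)[\tilde\alpha_x a]\big)^*\\
\mathsf{Cr}(\forall z\,\varphi)&=(\Pi\gamma:\mathsf V)\,\mathsf{Cr}(\varphi)[\gamma]\\
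\mathsf{Cr}(\exists z\,\varphi)&=\big((\Sigma\gamma:\mathsf V)\,\mathsf{Cr}(\varphi)[\gamma]\big)^*\\
\mathsf{Cr}(x=y)&=\mathsf{Cr}(\mathrm{Eq}(x,y)).
\end{aligned}
$$
The last clause is a recursion on $\alpha_x$ with values in $\mathsf V\to U$. Thus $\mathsf{Cr}(\varphi)$ is small when $\varphi$ is bounded.

Every crude type has a default element $0$ and a binary operation $\sqcup$, both given by terms. On lists these are the empty list and concatenation. On $\mathsf{Un}$ they are trivial, and on products and function types they are defined pointwise. We write $\bigsqcup l$ for the result of joining the entries of a list $l$, starting from $0$.

A *name* of shape $\alpha$ is defined, by recursion on $\alpha$, to be a triple
$$x=\big(\alpha,\;x^\circ,\;(x_a)_{a\in\bar\alpha}\big)\in M$$
in which each $x_a$ is a set of names of shape $\tilde\alpha a$, and $z^\circ\in x^\circ$ for all $z\in x_a$. The set $x^\circ$ is the *value* of $x$. Many names, or none, may share an index $a$, and $x^\circ$ may have elements that are named at no index. In particular every $X\in M$ is the value of a name of shape $o$, its *blank name*. A formula with names for its free variables is *true* if it holds in $M$ of their values.

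For such a formula, and an element $r$ of its crude type in the standard model, realisability is defined as follows.
$$
\begin{array}{lcl}
r\Vdash\bot&&\text{never}\\
r\Vdash\varphi\land\psi&\text{iff}&r.1\Vdash\varphi\text{ and }r.2\Vdash\psi\\
r\Vdash\varphi\lor\psi&\text{iff}&r.1\Vdash\varphi\text{ or }r.2\Vdash\psi\\
r\Vdash\varphi\to\psi&\text{iff}&\text{it is true, and }r(s)\Vdash\psi\text{ whenever }s\Vdash\varphi\\
r\Vdash(\forall z\in x)\varphi&\text{iff}&\text{it is true, and }r(a)\Vdash\varphi(z)\text{ for all }a\text{ and all }z\in x_a\\
r\Vdash(\exists z\in x)\varphi&\text{iff}&s\Vdash\varphi(z)\text{ for some entry }(a,s)\text{ of }r\text{ and some }z\in x_a\\
r\Vdash\forall z\,\varphi&\text{iff}&\text{it is true, and }r(\gamma)\Vdash\varphi(z)\text{ for all }\gamma\text{ and all }z\text{ of shape }\gamma\\
r\Vdash\exists z\,\varphi&\text{iff}&s\Vdash\varphi(z)\text{ for some entry }(\gamma,s)\text{ of }r\text{ and some }z\text{ of shape }\gamma\\
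r\Vdash x=y&\text{iff}&r\Vdash\mathrm{Eq}(x,y).
\end{array}
$$
Here "it" is the formula on the left. The last clause is again a recursion on shapes.

**Lemma 1.1.**

1. *A realised formula is true.*
2. *If $r\Vdash\varphi$, then $r\sqcup s\Vdash\varphi$ and $s\sqcup r\Vdash\varphi$ for every $s:\mathsf{Cr}(\varphi)$.*
3. *If $\varphi$ is false, then every element of $\mathsf{Cr}(\neg\varphi)$ realises $\neg\varphi$.*

*Proof.* If $x=y$ is realised, both conjuncts of $\mathrm{Eq}(x,y)$ are true by the clause for $\forall$. Hence $x^\circ=y^\circ$. The other cases of (1) follow at once by induction on the formula. Statement (2) holds for existential formulae, and therefore for equations, because concatenation loses no entries. The other cases follow by induction, the join being pointwise. Finally, a false formula has no realiser by (1), which gives (3). ∎

A formula is *valid* if one term, whose only free variables are the shapes of the free variables of the formula, realises it for every choice of names. The distinction between shapes and names is the basis of all that follows. Realisers and shapes must be given by terms. The remaining parts of a name may be chosen by any classical means.

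**Theorem 1.2.** *The valid formulae are closed under intuitionistic logic with equality. They include Extensionality and the equivalences defining bounded quantifiers in terms of unbounded ones.*

*Proof.* Read a sequent $\varphi\vdash\psi$ as $\varphi\to\psi$. Every set in $M$ has a name, so a valid sequent holds in $M$ for all values of its variables. The conclusion of a rule with valid premisses is therefore true. When its antecedent is realised, its consequent is true by Lemma 1.1. This disposes of the truth conditions. Superfluous variables may be instantiated by a blank name.

Identity, cut and the rules for $\land$, $\to$ and $\forall$ are realised by the usual $\lambda$-terms. The sequents $\bot\vdash\varphi$, $\;\varphi\vdash\varphi\lor\psi$, $\;\psi\vdash\varphi\lor\psi$ and $\varphi(z)\vdash\exists z\,\varphi$ are realised by
$$\lambda r.0,\qquad\lambda r.(r,0),\qquad\lambda r.(0,r),\qquad\lambda r.[(\alpha_z,r)].$$
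If $t$ and $t'$ realise $\varphi\vdash\chi$ and $\psi\vdash\chi$, then $\lambda r.\,t(r.1)\sqcup t'(r.2)$ realises $\varphi\lor\psi\vdash\chi$. If $t(\alpha_z)$ realises $\varphi(z)\vdash\chi$, with $z$ not free in $\chi$, then
$$\lambda r.\bigsqcup[\,t(\gamma)(s):(\gamma,s)\in r\,]$$
realises $\exists z\,\varphi\vdash\chi$. Both terms run a realiser on wrong candidates as well as on the right one. This does no harm, by totality and Lemma 1.1(2).

Write $e^+$ and $e^-$ for the two components of an element of $\mathsf{Cr}(x=y)$. Define, by recursion on the first shape,
$$
\begin{aligned}
\mathsf{refl}^\pm(a)&=[(a,\mathsf{refl})]\\
\mathsf{sym}(e)^\pm(c)&=[\,(c',\mathsf{sym}(e')):(c',e')\in e^\mp(c)\,]\\
\mathsf{tr}(e,d)^+(a)&=[\,(c,\mathsf{tr}(e',d')):(b,e')\in e^+(a),\ (c,d')\in d^+(b)\,]\\
\mathsf{tr}(e,d)^-(c)&=[\,(a,\mathsf{tr}(e',d')):(b,d')\in d^-(c),\ (a,e')\in e^-(b)\,].
\end{aligned}
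$$
Induction on shapes shows that these realise reflexivity, symmetry and transitivity.

Next we define, by induction on $\varphi$, a term $\mathsf{sub}$ taking realisers of $\vec x=\vec y$ and $\varphi(\vec x)$ to a realiser of $\varphi(\vec y)$. Truth conditions carry over, since the values agree. For equations use $\mathsf{sym}$ and $\mathsf{tr}$. For connectives and unbounded quantifiers apply the inductive hypothesis to each component, using $\mathsf{sym}$ in an antecedent and $\mathsf{refl}$ for a bound variable. Suppose $e\Vdash x=y$. A realiser $r$ of $(\forall z\in x)\psi$ or of $(\exists z\in x)\psi$ is sent, respectively, to
$$\lambda b.\bigsqcup[\,\mathsf{sub}(e',r(a)):(a,e')\in e^-(b)\,],\qquad[\,(b,\mathsf{sub}(e',s)):(a,s)\in r,\ (b,e')\in e^+(a)\,].$$
The equations for the other variables are suppressed here.

Finally, the term $\mathsf{in}(a)=[(a,\mathsf{refl})]$ realises $z\in x$ for all $z\in x_a$. Conversely, a realiser of $w\in x$ has an entry $(a,e)$ with $e\Vdash w=z$ for some $z\in x_a$. So one direction of each of
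$$(\forall z\in x)\varphi\leftrightarrow\forall z(z\in x\to\varphi),\qquad(\exists z\in x)\varphi\leftrightarrow\exists z(z\in x\land\varphi)$$
is realised using $\mathsf{in}$, and the other by substituting along every entry and joining the results. Extensionality now follows from the clause for equality. ∎

## 2. Set theory

Besides Extensionality, CZF has the axioms of Pairing, Union and Infinity, and the schemes of Set Induction, Bounded Separation, Strong Collection and Subset Collection [3]. Put
$$B(x,b)\;\equiv\;(\forall z\in x)(\exists w\in b)\varphi\;\land\;(\forall w\in b)(\exists z\in x)\varphi .$$
The last two schemes are
$$(\forall z\in x)\exists w\,\varphi(z,w)\to\exists b\,B(x,b),$$
$$\exists c\,\forall u\,\big[(\forall z\in x)(\exists w\in y)\varphi(z,w,u)\to(\exists b\in c)B(x,b)\big].$$

**Theorem 2.1.** *The axioms of CZF, the laws DM, and all negated sentences true in $M$ are valid.*

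*Proof.* All these formulae hold in $M$. The truth conditions that precede the choice of a witness are therefore met. Those that follow it are met by giving the witness a correct value. Throughout, $x$ has shape $\alpha$ and $y$ has shape $\beta$.

*Negated sentences and DM.* By Lemma 1.1(3), the term $0$ realises each true negated sentence and the first law. If $\neg\forall x\,\varphi$ is realised, some $X\in M$ falsifies $\varphi$, and $0$ realises $\neg\varphi$ at the blank name of $X$. Hence $\lambda r.[(o,0)]$ realises the second law.

*Pairing.* Let $p$ have two indices, carrying $\{x\}$ and $\{y\}$, and the value $\{x^\circ,y^\circ\}$. Then $x\in p\land y\in p\land(\forall z\in p)(z=x\lor z=y)$ is realised using $\mathsf{in}$ and $\mathsf{refl}$. Iterating, we get a name $\langle x,y\rangle$ and a term $\mathsf{pr}$ realising that it is the ordered pair.

*Union.* Let the indices of $p$ be the pairs $(a,c)$, with $a:\bar\alpha$ and $c$ an index of $\tilde\alpha a$. Put $p_{(a,c)}=\bigcup_{z\in x_a}z_c$ and $p^\circ=\bigcup x^\circ$. Then $\lambda a\lambda c.\mathsf{in}(a,c)$ realises $(\forall z\in x)(\forall w\in z)\,w\in p$. This suffices, given Bounded Separation.

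*Infinity.* The successor of $x$ is obtained by adding one index, carrying $\{x\}$, and taking the value $x^\circ\cup\{x^\circ\}$. It is realised to be $x\cup\{x\}$ as in the case of pairs. Starting from the blank name of $\emptyset$ we get names $\hat n$, whose shapes $\nu(n)$ are given by a term. Let $\hat\omega$ have shape $\sup(N,\nu)$ and value $\omega$, with $\hat\omega_n=\{\hat n\}$. By cases on the index, one realises that $\hat\omega$ contains the empty set, is closed under successor, and has only members that are empty or successors of members. In CZF these properties define $\omega$.

*Set Induction.* Let $r\Vdash\forall x\,[(\forall z\in x)\varphi(z)\to\varphi(x)]$. Then $\varphi$ holds throughout $M$. Define $t(\alpha)=r(\alpha)(\lambda a.\,t(\tilde\alpha a))$. By induction on $\alpha$, this realises $\varphi(x)$ for all $x$ of shape $\alpha$.

*Bounded Separation.* For bounded $\varphi$ the type $(\Sigma a:\bar\alpha)\mathsf{Cr}(\varphi)[\tilde\alpha a]$ is small. Take it as the index type of $p$, with shape $\tilde\alpha a$ at $(a,s)$, and put
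$$p_{(a,s)}=\{z\in x_a: s\Vdash\varphi(z)\},\qquad p^\circ=\{Z\in x^\circ:M\models\varphi(Z)\}.$$
This is a name by Lemma 1.1(1). The term $\lambda(a,s).(\mathsf{in}(a),s)$ realises $(\forall z\in p)(z\in x\land\varphi)$, and $\lambda a\lambda s.\mathsf{in}(a,s)$ realises $(\forall z\in x)(\varphi\to z\in p)$.

*Strong Collection.* Let $r$ realise the premiss, and let $(\gamma_{a,i},s_{a,i})$, for $i<|r(a)|$, be the entries of $r(a)$. The shape of $b$ has index type $(\Sigma a:\bar\alpha)\mathsf{Fin}(|r(a)|)$, with $\gamma_{a,i}$ at $(a,i)$. It is a term in $r$ and the shapes of the parameters.

For each $a$ and $z\in x_a$ choose a position $i=i(a,z)$ and a name $w(a,z)$ of shape $\gamma_{a,i}$ such that $s_{a,i}\Vdash\varphi(z,w(a,z))$. The premiss is true, so for each $Z\in x^\circ$ we may also choose $W(Z)$ with $M\models\varphi(Z,W(Z))$. Put
$$b_{(a,i)}=\{w(a,z):z\in x_a,\ i(a,z)=i\},$$
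and let $b^\circ$ consist of all the sets $w(a,z)^\circ$ and $W(Z)$. Fewer than $\kappa$ choices were made, so $b\in M$. Both halves of $B(x,b)$ are true, and they are realised by
$$\lambda a.[\,((a,i),s_{a,i}):i<|r(a)|\,],\qquad\lambda(a,i).[(a,s_{a,i})].\tag{$*$}$$

*Subset Collection.* For $h:\bar\alpha\to\bar\beta^{\,*}$, let $\delta(h)$ be the shape with index type $(\Sigma a:\bar\alpha)\mathsf{Fin}(|h(a)|)$ and with $\tilde\beta(h(a)_i)$ at $(a,i)$. Let $c$ have shape $\sup(\bar\alpha\to\bar\beta^{\,*},\delta)$, and let its value be the power set of $y^\circ$. Let $c_h$ consist of all names $b$ of shape $\delta(h)$ such that $b^\circ\subseteq y^\circ$ and $b_{(a,i)}\subseteq y_{h(a)_i}$ for all $(a,i)$. Then $c\in M$.

Let $u$ be a name, let $r$ realise the premiss, and let $(k_{a,i},s_{a,i})$ be the entries of $r(a)$. Put $h(a)=[\,k_{a,i}:i<|r(a)|\,]$ and
$$
\begin{aligned}
b_{(a,i)}&=\{w\in y_{k_{a,i}}: s_{a,i}\Vdash\varphi(z,w,u)\text{ for some }z\in x_a\},\\
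b^\circ&=\{W\in y^\circ: M\models(\exists Z\in x^\circ)\varphi(Z,W,u^\circ)\}.
\end{aligned}
$$
By Lemma 1.1(1) this is a name in $c_h$, and $B(x,b)$ is true. It is again realised by $(*)$. ∎

The next lemma says that any sequence has a name, whose shape and realisers depend only on a list of candidates for each of its values.

**Lemma 2.2.** *Let $J$ be a small type with decidable equality, and let $\beta:J\to\mathsf V$ and $L:N\to J^*$. There are terms $\sigma$, $d$ and $k(n,j)$ in these data with the following property. For any entries $j_n$ of $L(n)$ and any names $y_n$ of shape $\beta(j_n)$, there is a name $p$ of shape $\sigma$, with value $n\mapsto y_n^\circ$, such that*
$$d\Vdash\text{“}p\text{ is a function with domain }\hat\omega\text{”},\qquad k(n,j_n)\Vdash p(\hat n)=y_n .$$

*Proof.* Take the index type $N\times J$. At $(n,j)$ put the shape of an ordered pair whose components have shapes $\nu(n)$ and $\beta(j)$. Let $p_{(n,j)}$ be $\{\langle\hat n,y_n\rangle\}$ if $j=j_n$, and empty otherwise. Put $k(n,j)=[((n,j),\mathsf{pr})]$.

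That each member of $p$ is a pair with first component in $\hat\omega$ is realised by reading $n$ and $\beta(j)$ off the index. Totality is realised by $\lambda n.[\,(\beta(j),k(n,j)):j\in L(n)\,]$. It remains to realise that members $q,q'$ of $p$ with the same first component are equal. Return $\mathsf{refl}$ if their indices are equal, and $0$ otherwise. If the hypothesis is realised, it is true. Then both indices are $(n,j_n)$ for the same $n$, and $q$ and $q'$ are the same name. ∎

Relativised dependent choice, RDC, is the following scheme. If $\forall x[\varphi(x)\to\exists y(\varphi(y)\land\psi(x,y))]$ and $\varphi(y_0)$, then there is a function $p$ on $\omega$ with $p(0)=y_0$ and $\varphi(p(n))\land\psi(p(n),p(n+1))$ for all $n$.

**Lemma 2.3.** *RDC is valid.*

*Proof.* Let $r$ and $s_0$ realise the two hypotheses. We compute the finitely branching tree of all candidates, and choose a path through it classically.

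Take $J=N^*$. By recursion on $j:J$ define a shape $\beta(j)$ and $s(j):\mathsf{Cr}(\varphi)[\beta(j)]$, beginning with the shape of $y_0$ and with $s_0$. Let $l(j)=r(\beta(j))(s(j))$. For $i<|l(j)|$, write the $i$th entry of $l(j)$ as
$$\big(\beta(j{}^\frown i),\ (s(j{}^\frown i),\,e(j,i))\big).$$
For other $i$ repeat $\beta(j)$ and $s(j)$. Let $L(0)$ contain just the empty sequence, and put $L(n+1)=[\,j{}^\frown i:j\in L(n),\ i<|l(j)|\,]$.

Starting with the empty sequence $j_0$, choose $j_{n+1}=j_n{}^\frown i_n$ in $L(n+1)$ and names $y_{n+1}$ such that
$$s(j_{n+1})\Vdash\varphi(y_{n+1}),\qquad e(j_n,i_n)\Vdash\psi(y_n,y_{n+1}).$$
Lemma 2.2 gives a name $p$, with realisers for its being a function on $\hat\omega$ and for $p(\hat0)=y_0$. The formula
$$(\forall n\in\hat\omega)\exists y\exists y'\,[\,p(n)=y\land p(n+1)=y'\land\varphi(y)\land\psi(y,y')\,]$$
is true. It is realised by offering at $n$, for every $j\in L(n)$ and $i<|l(j)|$, the shapes $\beta(j)$ and $\beta(j{}^\frown i)$ together with $k(n,j)$, $k(n+1,j{}^\frown i)$, $s(j)$ and $e(j,i)$. ∎

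Let $S$ be the theory CZF + DM + RDC together with all negated sentences true in $M$. We can now prove the extraction theorem.

**Theorem 2.4.** *Let $\kappa$ be inaccessible, and let $\varphi(x,f,m)$ be any formula with at most the free variables shown. From a proof in $S$ of*
$$\forall x\,(\forall f\in\omega^\omega)(\exists m\in\omega)\,\varphi(x,f,m)$$
*one can extract a closed term $t:(N\to N)\to N$ of $\mathrm{ML_1V}$ such that, for all $X\in M$ and all $f,g:\omega\to\omega$ with $f\le g$ pointwise,*
$$M\models\varphi(X,f,m)\quad\text{for some }m\le t(g).$$

*Proof.* The sentence is valid, by Theorems 1.2 and 2.1 and Lemma 2.3. Apply Lemma 2.2 with $J=N$, $\beta=\nu$ and $L(n)=[0,\dots,g(n)]$. For $f\le g$ take $j_n=f(n)$, and let $y_n$ be the name of that number. We obtain a name $p$ with value $f$. That $p$ takes its values in $\hat\omega$ is realised by $\lambda n.[\,(j,k(n,j)):j\le g(n)\,]$. Thus the shape of $p$ and a realiser of $p\in\omega^\omega$ are terms in $g$ alone.

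Use the blank name of $X$ for $x$. Applying the realiser of the sentence now gives a term in $g$ alone which realises $(\exists m\in\hat\omega)\varphi(x,p,m)$. It is a list of pairs $(m,s)$. Let $t(g)$ be the largest of its first components. For one entry $s\Vdash\varphi(x,p,\hat m)$, and then $\varphi(X,f,m)$ is true by Lemma 1.1(1). ∎

The parameter $X$ may code any classical structure, and the bound does not depend on it. A negated hypothesis on $x$ and $f$ may be placed in front of $\exists m$, since weak excluded middle allows it to be moved inside.

A total function is *provably recursive* in a theory if it has an index $e$ for which the theory proves $\forall n\exists m\,T(e,n,m)$, where $T$ is Kleene's predicate. We use the known fact that the closed terms of type $N\to N$ in $\mathrm{ML_1V}$ define functions provably recursive in CZF. It follows from the recursive interpretation of $\mathrm{ML_1V}$ in Kripke–Platek set theory, which has the same provably recursive functions as CZF [11].

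**Corollary 2.5.** *CZF + DM proves $\neg\neg\theta$ exactly when ZF proves the sentence $\theta$, and so is equiconsistent with ZF. If there is an inaccessible cardinal, then CZF + DM, and even $S$, has the same provably recursive functions as CZF.*

*Proof.* The second law gives $\forall x\neg\neg\varphi\to\neg\neg\forall x\varphi$. Hence it gives the double negation of the universal closure of each instance of excluded middle. Since CZF with excluded middle is ZF, the first claim follows.

Suppose $S$ proves $\forall n\exists m\,T(e,n,m)$. Apply Theorem 2.4 to $T(e,f(0),m)$. The computation on input $n$ is then bounded by $t(\lambda i.n)$, so bounded search defines the function by a closed term. ∎

**Remark 2.6.** The corollary is about functions, not indices: the correctness of the bound need not be provable in CZF. It also shows that $S$ proves none of Power Set, full Separation and Markov's principle. Each of these would give all $\Pi^0_2$ theorems of second-order arithmetic.

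## 3. Type theory

Let MLTT be extensional type theory with W-types and a cumulative hierarchy of universes $U_0,U_1,\dots$. In this section terms are terms of MLTT. We assume inaccessibles $\kappa_0<\kappa_1<\cdots$, and read $U_i$ as the set $M_i$ of sets of rank less than $\kappa_i$. The preceding sections apply *at level $i$*, that is, with $U_i$, $\mathsf V_i=(WA:U_i)A$ and $M_i$ in place of $U$, $\mathsf V$ and $M$.

A transitive set $R$ is *regular* if, for $y\in R$ and every set relation $\varphi$,
$$(\forall z\in y)(\exists w\in R)\varphi(z,w)\to(\exists b\in R)B(y,b).$$
The axiom REA says that each set belongs to a regular set.

**Lemma 3.1.** *REA is valid at every level.*

*Proof.* Let $x$ have shape $\alpha$. The small type of positions in $\alpha$ is defined by $\mathsf{Pos}(\alpha)=\mathsf{Un}+(\Sigma a:\bar\alpha)\mathsf{Pos}(\tilde\alpha a)$. Let $A(q,0)$ be the index type of the subtree at position $q$, and put $A(q,n+1)=A(q,n)\times N$. Let $J$ be the W-type with labels $l:\mathsf{Pos}(\alpha)\times N$ and arities $A(l)$. Define $\rho:J\to\mathsf V$ by
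$$\rho(\sup(l,g))=\sup(A(l),\rho\circ g).$$
Labelling the node of $\alpha$ at position $q$ by $(q,0)$ gives a term $j_0:J$ with $\rho(j_0)=\alpha$.

Choose an uncountable regular cardinal $\lambda<\kappa$ such that $x$ and $\rho$ belong to $H(\lambda)$, the set of sets hereditarily of size less than $\lambda$. Let $R$ have shape $\sup(J,\rho)$ and value $H(\lambda)$, and let $R_j$ consist of the names of shape $\rho(j)$ in $H(\lambda)$. The shape of $R$ does not depend on $\lambda$, and its value is a regular set. We have $x\in R_{j_0}$. If $y\in R_{\sup(l,g)}$ and $z\in y_a$, then $z\in R_{g(a)}$. So transitivity is realised using $\mathsf{in}$.

Suppose $y\in R_j$, where the root of $j$ has label $(q,n)$, and $r\Vdash(\forall z\in y)(\exists w\in R)\varphi$. Let $(j_{a,i},s_{a,i})$ be the entries of $r(a)$. Let $j'$ have root label $(q,n+1)$, and let its subtree at $(a,i)$ be $j_{a,i}$ if $i<|r(a)|$, and $j_0$ otherwise. Construct $b$ of shape $\rho(j')$ as for Strong Collection, leaving $b_{(a,i)}$ empty at the extra indices. Fewer than $\lambda$ choices are made, all in $H(\lambda)$, so $b\in R_{j'}$. The terms $(*)$, with the empty list at the extra indices, realise $B(y,b)$. ∎

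Let $\mathrm{CZF}_u$ be CZF + REA with constants $u_0\in u_1\in\cdots$, each asserted to be a regular set and a model of CZF + REA. For a regular set the latter condition amounts to the relativisations of finitely many theorems of CZF + REA [3].

**Theorem 3.2.** *Theorem 2.4 holds for proofs in $\mathrm{CZF}_u$ + DM + RDC, with $t$ a term of MLTT. Here $M=M_k$, where the proof mentions at most $u_0,\dots,u_{k-1}$, and $u_i$ is read as $M_i$.*

*Proof.* Work at level $k$. For $i<k$ let $\iota:\mathsf V_i\to\mathsf V_k$ be the evident embedding, an inclusion in the standard model. Interpret $u_i$ by the name with shape $\sup(\mathsf V_i,\iota)$ and value $M_i$ which has at index $\alpha$ all names of shape $\alpha$ in $M_i$.

By induction on shapes, the crude type of an equation at $\iota\alpha,\iota\beta$ equals its crude type at $\alpha,\beta$ on level $i$. It follows by induction on formulae that the relativisation of $\theta$ to $u_i$ has the same crude type and the same realisers as $\theta$ has on level $i$. So the relativised theorems of CZF + REA are valid.

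Transitivity of $u_i$ is realised as in Lemma 3.1. Regularity is realised by the construction for Strong Collection, which produces a shape in $\mathsf V_i$ and a name in $M_i$ when the given name and the candidates lie there. Finally $u_i$ is itself a name of level $i+1$, so $\mathsf{in}$ realises $u_i\in u_{i+1}$. The proof of Theorem 2.4 now applies unchanged. ∎

Let WEM consist of the postulates $(\Pi A:U_i)(\neg A+\neg\neg A)$, one for each $i$. Each of these types has exactly one element in the standard model. So a closed term of MLTT + WEM has a definite value there, in general not a computable one.

**Theorem 3.3.** *Assume infinitely many inaccessibles. For each closed term $s:(N\to N)\to N$ of MLTT + WEM there is a closed term $t$ of MLTT, without postulates, such that in the standard model*
$$s(f)\le t(g)\quad\text{whenever }f\le g .$$
*In particular, each function $N\to N$ definable with WEM is dominated by one definable without it.*

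*Proof.* Aczel [2] interprets MLTT in $\mathrm{CZF}_u$, taking types to be sets, function types to be sets of all functions, and $U_i$ to be $u_i$. With DM one proves that the set $\neg A+\neg\neg A$ has exactly one element, for each set $A$. Hence the interpretation extends to WEM. So $\mathrm{CZF}_u$ + DM proves that for each $f\in\omega^\omega$ there is an $m\in\omega$ which is the value of $s$ at $f$. In $M_k$, for large $k$, this formula defines the value of $s$ in the standard model. Apply Theorem 3.2. ∎

## 4. Stronger laws

Corollary 2.5 fails if DM is replaced by Dummett's law $(\varphi\to\psi)\lor(\psi\to\varphi)$. This law contains no negation, so it survives Friedman's translation [10].

**Proposition 4.1.** *CZF with Dummett's law for bounded formulae proves every $\Pi^0_2$ theorem of classical second-order arithmetic.*

*Proof.* Let the theorem be $\forall n\exists m\,R(n,m)$. Fix $n$, let $\sigma$ be the truth value of $\exists m\,R(n,m)$, and write ${\sim}p$ for $p\to\sigma$. From $(p\to{\sim}p)\lor({\sim}p\to p)$ we get ${\sim}p\lor{\sim}{\sim}p$. Therefore the truth values satisfying ${\sim}{\sim}p\to p$ are just the elements of the set $D=\{\sigma,\top\}$.

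Apply the negative translation with $\sigma$ for $\bot$, letting set variables range over $D^\omega$. Every translated formula is bounded and has its truth values in $D$, so comprehension is validated. The translated theorem gives ${\sim}\forall m\,{\sim}R(n,m)$. But $\forall m\,{\sim}R(n,m)$ holds by the choice of $\sigma$. Hence $\sigma$. ∎

Over univalent type theory the boundary can be drawn exactly. Let UTT be the intensional version of MLTT with the univalence axiom for each universe. For a propositional formula $\delta(p_1,\dots,p_k)$, let $\mathrm{Ax}(\delta)$ consist of the postulates
$$(\Pi X_1,\dots,X_k:U_i)\,\delta(X_1,\dots,X_k),$$
where $\bot,\land,\lor,\to$ are read as $\emptyset,\times,+,\to$, without truncation. Let KC be intuitionistic propositional logic with weak excluded middle.

We use two published results. First, the cubical set model of UTT [7] can be constructed in $\mathrm{CZF}_u$; see [8, 21]. Second, the closed terms of type $N\to N$ in MLTT define functions that are provably recursive in its intensional version. This is part of the proof-theoretic equivalence of the two versions [21].

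**Theorem 4.2.** *Let $\delta$ be a propositional formula.*

1. *If $\delta\notin\mathrm{KC}$, then UTT + $\mathrm{Ax}(\delta)$ is inconsistent.*
2. *If $\delta\in\mathrm{KC}$ and there are infinitely many inaccessibles, then UTT + $\mathrm{Ax}(\delta)$ has the same provably recursive functions as intensional MLTT.*

*Proof.* (2) Since $\mathrm{Ax}(\delta)$ follows from WEM, it suffices to treat WEM. We verify it in the cubical model, reasoning in $\mathrm{CZF}_u$ + DM.

An element $A$ of a universe at a cube $I$ is a family of sets $A(f)$, indexed by the maps $f:J\to I$, with restrictions and a Kan filling operation. Suppose some $A(f)$ is inhabited. Restrict an element to a vertex, and then fill in one direction of $I$ at a time. This gives an element of $A(\mathrm{id})$, and hence of every $A(f')$.

By DM, then, either all the sets $A(f)$ are empty or none is empty. In the first case $\neg A$ has exactly one element at $\mathrm{id}$. In the second case $\neg A$ has no element at any $f$, so $\neg\neg A$ has exactly one at $\mathrm{id}$. Sums are computed pointwise, and restriction preserves the two cases. These elements therefore form a section of $\neg A+\neg\neg A$ over the universe.

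In the model $N$ is the constant presheaf $\omega$, and only equal numbers are identified. Thus a proof of $(\Pi n)(\Sigma m)T(e,n,m)$ in UTT + WEM gives a proof of $\forall n\exists m\,T(e,n,m)$ in $\mathrm{CZF}_u$ + DM. By Theorem 3.2 and bounded search, the function is defined by a closed term of MLTT.

(1) This part combines Läuchli's permutation argument [14] with the refutation of $\neg\neg X\to X$ in [22, Theorem 3.2.2]. The logic KC is complete for finite posets with a least and a greatest element [6]. Let $\delta$ fail at the least element $r$ of such a poset $P$.

For $E\subseteq P$, let $h(E)$ be the greatest element of $E\cup\{r\}$ if $E$ is a chain, and the greatest element of $P$ otherwise. The map $h$ is monotone, and $h(E)\le y$ implies $h(E\cup\{y\})=y$. So pulling the valuation back along $h$ preserves forcing. We obtain a Kripke model on the subsets of $P$ in which $\delta$ fails at $\emptyset$.

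Assign distinct primes to the points of $P$, and let $G$ be the cyclic group whose order is their product. Let $G_E$ be the subgroup whose index is the product of the primes in $E$. Then $E\mapsto G_E$ is an order-reversing bijection onto the subgroups of $G$. Let $X_i$ be the disjoint union of the $G$-sets $G/G_E$, over those $E$ that force $p_i$. The group acts on $\varepsilon(\vec X)$ for each formula $\varepsilon$, by conjugation on sets of functions. We claim that
$$E\text{ forces }\varepsilon\quad\text{iff}\quad G_E\text{ fixes a point of }\varepsilon(\vec X).$$

For variables this holds because $G_E$ fixes a point of $G/G_{E'}$ just when $E'\subseteq E$. The cases of $\bot$, $\land$ and $\lor$ are immediate. A function $Y\to Z$ is fixed by a subgroup $H$ just when it is $H$-equivariant. Such a function exists iff each subgroup of $H$ that fixes a point of $Y$ also fixes a point of $Z$. Indeed, necessity is clear, and for sufficiency one sends a representative of each orbit to a point fixed by its stabiliser. This is the forcing clause for implication, and the claim follows.

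Thus a generator $g$ of $G$ has no fixed point in the finite set $\delta(\vec X)$. Represent the $X_i$ by finite types. Then UTT proves this fact by finite enumeration, using function extensionality. By univalence, the action of $g$ on the $X_i$ defines a loop at $\vec X$ in $U_0^k$. By induction on $\delta$, transport along this loop is the action of $g$ on $\delta(\vec X)$. But the value at $\vec X$ of any element of $(\Pi\vec Y)\delta(\vec Y)$ is fixed by that transport. This is a contradiction. ∎

**Remark 4.3.** WEM implies that the type of $\neg\neg$-stable propositions of a universe is small [12, Proposition 5]. Under the assumption of (2), this impredicative resizing axiom therefore adds no provably recursive function to UTT either. We do not know whether KC is also the exact boundary for CZF, or for type theory without univalence.

## 5. An Example

We illustrate what may be used in a proof to which Theorem 2.4 applies. Let $\theta(x)$ say that $x$ is a non-principal ultrafilter on $\omega$. The sentence $\neg\forall x\neg\theta(x)$ is an axiom of $S$, so DM gives an $x$ with $\neg\neg\theta(x)$. By weak excluded middle there is a function $\mu:2^\omega\to2$ such that
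$$\mu(h)=1\;\leftrightarrow\;\neg\neg\big(h^{-1}(1)\in x\big).$$
Equations between bits are decidable, so double negations may be removed from them. Hence $S$ proves that $\mu$ is a homomorphism of Boolean algebras which vanishes on the sequences that are eventually $0$.

A proof may branch on the values of $\mu$, also inside an induction. The extracted program never evaluates $\mu$. It follows both branches and joins their candidates. For instance, consider
$$a_0=0,\qquad a_1=1,\qquad a_{n+2}=a_{n+1}+\mu(h_n)\,a_n$$
for any sequence $h_n\in2^\omega$. Following both branches gives the lists of candidates for $(a_n,a_{n+1})$
$$C_0=[(0,1)],\qquad C_{n+1}=[\,(v,\,v+cu):(u,v)\in C_n,\ c\in[0,1]\,].$$
The largest first component in $C_n$ is the $n$th Fibonacci number.

What a proof may not do is pass from $\mu(h)=1$ to a number $n$ with $h(n)=1$. Only the double negation of its existence is available. Indeed, if $S$ proved $\neg\neg\exists n\,h(n)=1\to\exists n\,h(n)=1$ for all $h\in2^\omega$, Theorem 2.4 would bound the position of the first $1$ independently of $h$.

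## 6. The metatheory

The extracted terms belong to predicative type theory and contain no postulates. Classical set theory and the inaccessibles are used only to prove them correct. Some assumption beyond ZFC is unavoidable, since the second part of Corollary 2.5 implies the consistency of ZF. Unlike the development in [15], the proofs above have not been checked by machine.
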